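\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\fold}{\mathrm{fold}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\tD}{\mathcal{D}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tR}{\mathcal{R}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\title{\Large\bf A Short Proof of the Tensor Unfolding Threshold\\ via the Moments of One Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a rank-one tensor in Gaussian noise. Zheng and Tomioka showed that, for a $K$th order tensor of size $n\times\cdots\times n$, the leading singular vectors of the ordinary unfoldings recover the factors at signal-to-noise ratio $O(n^{K/4})$, and that the error decays in two phases. We give a self-contained proof of their theorem in three short steps. It needs no bound on the spectral norm of a noise matrix, no $\varepsilon$-net, and no tail inequality other than Markov's. The eigenvalue equation bounds one coordinate of the error by four scalar variables with explicit laws, and the $2n$th moment of one coordinate controls the whole error. The resulting bound has explicit constants and holds at every signal-to-noise ratio. We also treat signals of higher rank and shorten the analysis of the subspace norm.
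\end{abstract}

\section{Introduction}
A standard way to estimate the factors of a noisy low-rank tensor is to rearrange its entries into a matrix and compute singular vectors. Richard \& Montanari \cite{RM} analyzed this approach for a rank-one $K$th order tensor of size $n\times\cdots\times n$, with signal strength $\beta$ and Gaussian noise of standard deviation $\sigma$. They proved that a ratio $\beta/\sigma$ of order $n^{\lceil K/2\rceil/2}$ suffices, and conjectured that the order $n^{K/4}$ suffices for odd $K$ too. Zheng \& Tomioka \cite{ZT} confirmed this for noise with independent entries; see also Hopkins et al.\ \cite{HSS}. Their main theorem \cite[Theorem 1]{ZT} says that the left factor of a noisy rank-one $n\times m$ matrix, $m\ge n$, can be recovered once $\beta/\sigma$ is of order $(nm)^{1/4}$, although the noise has spectral norm of order $\sigma\sqrt m$. It also gives the rate of convergence, and it is the basis for their construction of the subspace norm.

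The theorem has since been refined. Cai \& Zhang \cite{CZ} bounded the expected error under sub-Gaussian noise and proved a matching minimax lower bound. Ben Arous et al.\ \cite{BHH} and Feldman \cite{Fel} found the exact asymptotic threshold. The proofs that we know all pass through an estimate of the extreme singular values of a random matrix (see Table \ref{tab}). In \cite{ZT} this estimate is obtained from an $\varepsilon$-net and two scalar tail bounds. One can shorten the text by quoting the singular value bounds for Gaussian matrices \cite[Corollary 5.35]{Ver}, but this moves the work into Gaussian comparison and concentration theorems. Net-free bounds for sample covariance matrices, due to Zhivotovskiy \cite{Zhi} and Bahmani \cite{Bah}, could be used in the same place. Each of these is a separate theorem, to be followed by a perturbation argument.

In this paper, we show that the matrix estimate can be left out. We work directly with the component of the estimated factor along one fixed direction orthogonal to the true factor.

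The individual devices that we use are known. Our first step is the one-vector form of the residual identity behind the Davis--Kahan theorem \cite{DK}; the eigenvalue equation of a spiked model was studied in coordinates adapted to the signal by Paul \cite{Paul} and Nadler \cite{Nad}. Recovering the moments of a Euclidean norm from those of its coordinates by averaging goes back at least to Gordon \cite{Gor}; see Lata{\l}a \& Nayar \cite{LN}. The closest work in method is \cite{Bah}, which uses Gaussian averaging to bound the norm of a centered sample covariance matrix. That proof also needs symmetrization, a moment inequality for independent sums, and anti-concentration of a quadratic form (for which it factors a difference of Gaussian squares, as we do). Our point is that if the average is applied to the eigenvector itself, and the eigenvalue equation is centered at a suitable \emph{random} number, then only moments of $\chi$ variables remain.

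The contributions are as follows.
\smallbreak
\noindent 1. We prove the main theorem of \cite{ZT} in full, with $C=512$ and with failure probability $e^{-n}$ in place of $4e^{-n}$. The whole argument is in Appendix \ref{app:main} and uses no auxiliary lemma.\\
\noindent 2. We obtain both phases from one inequality. No eigenvalue gap has to be verified, so the inequality holds for all $\beta,\sigma,n,m$.\\
\noindent 3. As supplements, we prove the higher rank version \cite[Theorem 4]{ZT} in the same way, and shorten the proof of the denoising bound \cite[Theorem 2]{ZT}. We state the latter in the form that the argument of \cite{ZT} establishes, which differs from the printed statement (see Section \ref{sec:sub}).

\begin{table}[tb]
\centering\small
\caption{Ingredients of several analyses of the leading left singular vector in model \eqref{eq:model}. The results of \cite{CZ,BHH} also cover non-Gaussian noise.}
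\label{tab}
\smallbreak
\begin{tabular}{p{3.7cm}|p{5cm}|p{6.2cm}}
Analysis & Random object controlled & Tools\\ \hline
Zheng \& Tomioka \cite{ZT} & spectral norm of a centered Wishart matrix plus a cross term & $\chi^2$ and Gaussian tail bounds, size of a net, approximation by a net, union bound\\ \hline
Cai \& Zhang \cite{CZ} & extreme singular values of blocks of the observation & one-sided perturbation theorem, random matrix tail bounds\\ \hline
Ben Arous et al.\ \cite{BHH} & spectrum and Green's function of the noise & master equation, local laws\\ \hline
This paper & four scalar variables & moments of $\chi_d$, one Gaussian average
\end{tabular}
\end{table}

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The outer product is $\circ$. The mode-$k$ unfolding $X_{(k)}$ of a tensor $\tX$ is the matrix whose $i$th row lists the entries with $k$th index $i$, and $\fold_k$ undoes this operation. A vector, matrix or tensor is \emph{standard Gaussian} if its coordinates in an orthonormal basis are independent $\mathcal N(0,1)$ variables. The length of a standard Gaussian vector in $\R^d$ is denoted by $\chi_d$, with $\chi_0=0$. In a product $\chi_a\chi_b$ the factors are independent.

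\section{Ordinary unfolding through one coordinate}

\subsection{A bound for the left singular vector}
We start with the matrix model
\begin{equation}\label{eq:model}
\tilde X=\beta uv^\T+\sigma E,
\end{equation}
where $u\in\R^n$ and $v\in\R^m$ are unit vectors, $\beta,\sigma>0$, and $E$ is standard Gaussian. Let $\hat u$ be the leading left singular vector of $\tilde X$, and define $\theta\in[0,\pi/2]$ by $\cos\theta=|\ip{\hat u,u}|$.

The observation of \cite{ZT} is that most of the noise in $\tilde X\tilde X^\T$ is the matrix $m\sigma^2I$, which does not affect the eigenvectors. We subtract a different multiple of the identity. Given a unit vector $w\perp u$, we subtract $\|\tilde X^\T w\|^2I$, and we look only at the row of the eigenvalue equation that corresponds to $w$. The diagonal entry of this row is then zero, and the other entries are conditionally Gaussian. The leading eigenvalue becomes at least $\|\tilde X^\T u\|^2-\|\tilde X^\T w\|^2$. The pure noise part of this difference is an inner product of two independent Gaussian vectors. Thus the terms of order $m$ cancel algebraically, and no concentration inequality is needed. This leads to the following theorem (proved in Appendix \ref{app:main}).

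\begin{thm}\label{thm:main}
For all $n,m\ge1$, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:main}
\sin\theta\le\frac{7\sqrt n}{\beta/\sigma}+\frac{11\sqrt{n(m+n)}}{(\beta/\sigma)^2}.
\end{equation}
In particular, the following holds on the same event with $C=512$. If $m/n\ge C$, then
\[
|\ip{\hat u,u}|\ge
\begin{dcases}
1-\frac{Cnm}{(\beta/\sigma)^4},&\text{if }\ \beta/\sigma<\sqrt m,\\
1-\frac{Cn}{(\beta/\sigma)^2},&\text{if }\ \beta/\sigma\ge\sqrt m.
\end{dcases}
\]
If $m/n<C$ and $\beta/\sigma\ge\sqrt{Cn}$, then $|\ip{\hat u,u}|\ge1-Cn/(\beta/\sigma)^2$.
\end{thm}

The second part contains all three cases of \cite[Theorem 1]{ZT}. For $m\ge n$, the two phases are the two terms of \eqref{eq:main}, which balance when $\beta/\sigma$ is of order $\sqrt m$.

\subsection{Tensor unfolding}
We now turn to the tensor model
\begin{equation}\label{eq:tensor}
\tY=\beta\,u^{(1)}\circ\cdots\circ u^{(K)}+\sigma\tE,
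\end{equation}
with unit vectors $u^{(k)}\in\R^n$ and standard Gaussian $\tE$. Each unfolding $Y_{(k)}$ follows \eqref{eq:model} with $u=u^{(k)}$ and $m=n^{K-1}$. For unit vectors, $\mathrm{dist}^2(\hat u,u):=\min_\pm\|\hat u\pm u\|^2=2(1-|\ip{\hat u,u}|)$. Applying Theorem \ref{thm:main} to each of the $K$ modes therefore gives \cite[Corollary 1]{ZT}.

\begin{coro}
In model \eqref{eq:tensor}, let $\hat u^{(k)}$ be the leading left singular vector of $Y_{(k)}$, and suppose that $n^{K-2}\ge C=512$. With probability at least $1-Ke^{-n}$,
\[
\mathrm{dist}^2(\hat u^{(k)},u^{(k)})\le 2C\max\left\{\frac{n^K}{(\beta/\sigma)^4},\ \frac{n}{(\beta/\sigma)^2}\right\}\qquad\text{for }k=1,\ldots,K.
\]
\end{coro}

Hence a signal-to-noise ratio of order $n^{K/4}$ suffices for both parities of $K$. Signals of higher rank are treated in Appendix \ref{app:rank}.

\section{Denoising with the subspace norm}\label{sec:sub}
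The averaging step also supplies the probability estimate needed for the subspace norm. This section is not used in the proof of Theorem \ref{thm:main}.

\subsection{The estimator}
We recall the construction of \cite{ZT}. Fix matrices $P^{(1)},\ldots,P^{(K)}\in\R^{n\times H}$ with orthonormal columns. Let $S^{(k)}$ be the Kronecker product of the $P^{(\ell)}$ with $\ell\ne k$, ordered to match the mode-$k$ unfolding. Put $h=H^{K-1}$ and $\tA_k(M)=\fold_k(M{S^{(k)}}^\T)$ for $M\in\R^{n\times h}$. The subspace norm $\|\tX\|_s$ is the infimum of $\sum_k\|M^{(k)}\|_*$ over all representations $\tX=\sum_k\tA_k(M^{(k)})$. We also write
\[
\|\tX\|_{s^*}=\max_k\|X_{(k)}S^{(k)}\|,\qquad \mu=\rho(\sqrt n+\sqrt h),
\]
where $\rho\ge0$ is an incoherence parameter. The set $\mathcal M(\rho)$ consists of the tuples $\{M^{(k)}\}_{k=1}^K$ such that $\|\fold_k(M^{(k)})_{(\ell)}\|\le\mu/K$ whenever $k\ne\ell$. Given $\tY=\tX^*+\sigma\tE$ with $\tE$ standard Gaussian, the estimator is $\hat\tX=\sum_k\tA_k(\hat M^{(k)})$, where $\{\hat M^{(k)}\}$ minimizes
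\begin{equation}\label{eq:est}
\frac12\Bigl\|\tY-\sum_k\tA_k(M^{(k)})\Bigr\|_F^2+\lambda\sum_k\|M^{(k)}\|_*\qquad\text{over }\mathcal M(\rho).
\end{equation}

\subsection{Analysis}
The following bound is proved in Appendix \ref{app:sub}.

\begin{thm}\label{thm:sub}
Let $\tX_p=\sum_k\tA_k(M_p^{(k)})$, where $\{M_p^{(k)}\}\in\mathcal M(\rho)$ and $M_p^{(k)}$ has rank $r_k$. Let $0<\delta<1$ and
\[
\lambda\ge\|\tX_p-\tX^*\|_{s^*}+\mu+4\sigma\bigl(\sqrt n+\sqrt h+\sqrt{\log(K/\delta)}\bigr).
\]
Then, with probability at least $1-\delta$,
\[
\|\hat\tX-\tX^*\|_F\le\|\tX_p-\tX^*\|_F+4\lambda\sqrt{\textstyle\sum_kr_k}.
\]
\end{thm}

In two respects we follow the proof of \cite[Theorem 2]{ZT} rather than its printed statement. First, the penalty in \eqref{eq:est} is evaluated on the constrained tuple, whereas the statement writes $\|\tX\|_s$. Second, $\lambda$ includes the term $\mu$, which that proof requires but the statement omits. For $\rho=O(\sigma)$ this term is absorbed by the constant in the printed choice of $\lambda$. For arbitrary $\rho$ it cannot be omitted with universal constants; see Appendix \ref{app:ex}. As in the proof in \cite{ZT}, the subspaces do not depend on $\tE$.

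\section{Conclusion}
We have derived the $n^{K/4}$ threshold and the two-phase error bound of \cite{ZT} from one row of the eigenvalue equation and the moments of the $\chi$ distribution. At moment order $2n$, passing from one coordinate to the whole error costs only a constant factor, which is why no uniform estimate of the noise is needed. The argument relies on the rotation invariance of Gaussian noise, and it does not give the sharp threshold constant of \cite{BHH,Fel}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume that $\sigma=1$ and $n\ge2$. Write $[\xi]=(\E|\xi|^{2n})^{1/(2n)}$ for the $L^{2n}$ norm, and let $c_d=[\chi_d]$. The Gamma integral gives $c_d^{2n}=d(d+2)\cdots(d+2n-2)$. By the AM--GM inequality, and because $c_1^{2n}\ge n!\ge(n/e)^n$,
\begin{equation}\label{eq:chi}
c_d^2\le d+n-1,\qquad c_1^2\ge n/e.
\end{equation}

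\paragraph{Step 1: one coordinate.}
Fix a unit vector $w\perp u$, and put $y=E^\T u$, $z=E^\T w$ and $Q=I-ww^\T$. Since $\tilde X^\T w=z$,
\[
\tilde X\tilde X^\T w=\|z\|^2w+\beta\ip{v,z}u+QEz.
\]
Let $\hat\lambda$ be the largest eigenvalue of $\tilde X\tilde X^\T$. Taking the inner product with its eigenvector $\hat u$ gives
\[
(\hat\lambda-\|z\|^2)\,|\ip{\hat u,w}|\le\beta|\ip{v,z}|+\|QEz\|.
\]
Moreover $\hat\lambda\ge\|\tilde X^\T u\|^2=\|\beta v+y\|^2$, so that
\[
\hat\lambda-\|z\|^2\ge\beta^2+2\beta\ip{v,y}+\ip{y-z,y+z}.
\]
As $|\ip{\hat u,w}|\le1$, the last two displays imply
\begin{equation}\label{eq:four}
\beta^2|\ip{\hat u,w}|\le\beta|\ip{v,z}|+2\beta|\ip{v,y}|+\|QEz\|+|\ip{y-z,y+z}|.
\end{equation}

\paragraph{Step 2: its moment.}
The vectors $y$ and $z$ are independent and standard Gaussian in $\R^m$, and hence so are $(y-z)/\sqrt2$ and $(y+z)/\sqrt2$. The matrix $QE$ is independent of $z$, because $Qw=0$. Given $z$, the vector $QEz$ is therefore $\|z\|$ times a standard Gaussian vector in $w^\perp$. Thus the four terms on the right of \eqref{eq:four} have the laws of
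\[
\beta\chi_1,\qquad 2\beta\chi_1,\qquad \chi_{n-1}\chi_m,\qquad 2\chi_1\chi_m.
\]
By the triangle inequality in $L^{2n}$, every fixed unit vector $w\perp u$ satisfies
\begin{equation}\label{eq:coord}
\beta^2\,[\ip{\hat u,w}]\le3\beta c_1+(2c_1+c_{n-1})c_m.
\end{equation}

\paragraph{Step 3: averaging.}
Let $g$ be a standard Gaussian vector in $u^\perp$, independent of $E$. Given $E$, the variable $\ip{\hat u,g}$ is $\mathcal N(0,\sin^2\theta)$. Conditioning on $E$ for the equality and on $g$ for the inequality, we get
\[
c_1[\sin\theta]=[\ip{\hat u,g}]\le c_{n-1}\sup_{w\perp u,\ \|w\|=1}[\ip{\hat u,w}].
\]
By \eqref{eq:chi}, $c_{n-1}\le\sqrt{2n}$ and $c_{n-1}/c_1\le\sqrt{2e}$. Hence \eqref{eq:coord} yields
\[
\beta^2[\sin\theta]\le\sqrt{2n}\,\Bigl(3\beta+(2+\sqrt{2e})\sqrt{m+n}\Bigr).
\]
Markov's inequality gives $\P(\sin\theta>\sqrt e\,[\sin\theta])\le e^{-n}$. Since $\sqrt{2e}<7/3$, this proves \eqref{eq:main}.

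\medskip
For the second part, let $L=\max\{m,n,\beta^2\}$. By \eqref{eq:main},
\[
1-|\ip{\hat u,u}|\le\sin^2\theta\le(7+11\sqrt2)^2\,nL/\beta^4\le512\,nL/\beta^4.
\]
We have $L=m$ in the first case of the theorem and $L=\beta^2$ in the other two.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:sub}}\label{app:sub}
We first record Step 3 for matrices. For an integer $q\ge1$, write $[\xi]_q=(\E|\xi|^{2q})^{1/(2q)}$. The bounds \eqref{eq:chi} hold for $[\chi_d]_q$ with $q$ in place of $n$.

\begin{lemma}\label{lem}
A random matrix $B$ with $d\le q$ columns satisfies $[\|B\|]_q\le\sqrt{2e}\,\sup_{\|a\|=1}[\|Ba\|]_q$.
\end{lemma}
\begin{proof}
Let $g\in\R^d$ be standard Gaussian and independent of $B$. If $b$ is a leading right singular vector of $B$, then $\|Bg\|\ge\|B\|\,|\ip{b,g}|$. Conditioning on $B$ and on $g$ in turn gives
\[
[\chi_1]_q\,[\|B\|]_q\le[\|Bg\|]_q\le[\chi_d]_q\sup_{\|a\|=1}[\|Ba\|]_q,
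\]
and $[\chi_d]_q/[\chi_1]_q\le\sqrt{2e}$ by \eqref{eq:chi}.
\end{proof}

Each $E_{(k)}S^{(k)}$ is a standard Gaussian $n\times h$ matrix. Apply Lemma \ref{lem} to its transpose with $q=n+\lceil\log(K/\delta)\rceil$. By Markov's inequality, its norm exceeds $e\sqrt{2(h+q-1)}$ with probability at most $e^{-q}\le\delta/K$. Since $e\sqrt2<4$, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:event}
\|\tY-\tX_p\|_{s^*}\le\lambda-\mu.
\end{equation}

The rest is deterministic. It uses optimality and incoherence as in \cite{ZT}, but a single quantity $T$ replaces the two cases considered there. Put
\[
\Delta_k=\hat M^{(k)}-M_p^{(k)},\quad \tD=\sum_k\tA_k(\Delta_k)=\hat\tX-\tX_p,\quad T=\Bigl(\|\tD\|_F^2+2\mu\sum_k\|\Delta_k\|_*\Bigr)^{1/2}.
\]
The tensor $\tA_\ell(\Delta_\ell)$ is $\fold_\ell(\Delta_\ell)$ with an isometry applied in each mode, so corresponding unfoldings of the two have the same nonzero singular values. For $k\ne\ell$, unfolding in mode $k$ thus gives
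\[
|\ip{\tA_k(\Delta_k),\tA_\ell(\Delta_\ell)}|\le\|\Delta_k\|_*\,\|\fold_\ell(\Delta_\ell)_{(k)}\|\le\frac{2\mu}K\|\Delta_k\|_*.
\]
Expanding $\|\tD\|_F^2$, we conclude that $\sum_k\|\Delta_k\|_F^2\le T^2$.

Mirsky's inequality \cite{Mir} states that $\sum_i|s_i(A)-s_i(B)|\le\|A-B\|_*$ for matrices of the same size, where $s_1\ge s_2\ge\cdots$ are the singular values. As in \cite{OMFH}, we take $A=M$ of rank $r$ and $B=-\Delta$ to get
\[
\|M\|_*+\|\Delta\|_*-\|M+\Delta\|_*\le2\sum_{i\le r}s_i(\Delta)\le2\sqrt r\,\|\Delta\|_F.
\]
Comparing the values of \eqref{eq:est} at $\{\hat M^{(k)}\}$ and $\{M_p^{(k)}\}$ gives
\[
\tfrac12\|\tD\|_F^2\le\ip{\tY-\tX_p,\tD}+\lambda\sum_k\bigl(\|M_p^{(k)}\|_*-\|\hat M^{(k)}\|_*\bigr).
\]
By \eqref{eq:event}, the inner product is at most $(\lambda-\mu)\sum_k\|\Delta_k\|_*$. Therefore
\[
\tfrac12T^2\le2\lambda\sum_k\sqrt{r_k}\,\|\Delta_k\|_F\le2\lambda T\sqrt{\textstyle\sum_kr_k}.
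\]
Hence $\|\tD\|_F\le T\le4\lambda\sqrt{\sum_kr_k}$, and the triangle inequality finishes the proof.\hfill$\Box$

\subsection{Why $\rho$ appears in Theorem \ref{thm:sub}}\label{app:ex}
Take $\sigma=1$, $\delta=1/2$, $H=n=K\ge3$, $P^{(k)}=I$, and $\tX^*=\tX_p=\beta\,e_1\circ\cdots\circ e_1$, represented with $\sum_kr_k=1$. The choice of $\lambda$ printed in \cite{ZT} has no term $\mu$. Here it is $O(n^{(K-1)/2})$, and it would give an error bound of the same order.

Consider \eqref{eq:est} without the constraint. By the optimality conditions, $\tR=\tY-\hat\tX$ satisfies $\|\tR\|_{s^*}\le\lambda$ and $\ip{\tR,\hat\tX}=\lambda\|\hat\tX\|_s\ge\lambda\|\hat\tX\|_F$. Fix $\tE$ and let $\beta\to\infty$. As $\tR$ stays bounded, $\hat\tX/\beta\to e_1\circ\cdots\circ e_1$, and so $\tR_{1\cdots1}\to\lambda$. The first row of each unfolding of $\tR$ has length at most $\lambda$, so every other entry of $\tR$ having an index equal to $1$ tends to zero. On these $n^K-(n-1)^K-1\ge n^K/2$ entries, $\hat\tX-\tX^*$ tends to $\tE$.

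Choosing first $K$ and then $\beta$ large, we get $\|\hat\tX-\tX^*\|_F\ge n^{K/2}/2$ with probability at least $0.9$. For $\rho$ large enough, the tuple representing $\tX_p$ lies in $\mathcal M(\rho)$, and so does an unconstrained minimizer with probability at least $0.9$. In that event the constraint does not change $\hat\tX$, under either reading of the penalty. Thus, with probability at least $0.8$, the error exceeds $\lambda$ by a factor of order $\sqrt K$.

\section{Extension of Theorem \ref{thm:main} to higher rank}\label{app:rank}

\begin{thm}\label{thm:rank}
Let $\tilde X=U\Sigma V^\T+\sigma E$, where $U\in\R^{n\times R}$ and $V\in\R^{m\times R}$ have orthonormal columns, $\Sigma=\mathrm{diag}(\beta_1,\ldots,\beta_R)$ with $\beta_1\ge\cdots\ge\beta_R>0$, and $E$ is standard Gaussian. Let $\hat U$ contain the $R$ leading left singular vectors of $\tilde X$, and let $\theta$ be the largest principal angle between the column spaces of $\hat U$ and $U$. With probability at least $1-e^{-n}$,
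\[
\sin\theta\le\frac{\sqrt n\,\bigl(31\,\beta_1/\sigma+44\sqrt{m+n}\bigr)}{(\beta_R/\sigma)^2}.
\]
\end{thm}

It follows that $1-\cos\theta\le10^4\,nL/(\beta_R/\sigma)^4$ with $L=\max\{m,n,(\beta_1/\sigma)^2\}$. This contains \cite[Theorem 4]{ZT}, whose first case has $L=m$ and whose other two cases have $L=(\beta_1/\sigma)^2$.

\begin{proof}
Assume that $\sigma=1$ and $R<n$, the case $R=n$ being trivial. Fix a unit vector $w$ with $U^\T w=0$, and keep $z$, $Q$, $[\,\cdot\,]$ and $c_d$ from Appendix \ref{app:main}. Put $F=E^\T U$, $W=F^\T F-\|z\|^2I_R$ and $\kappa=\sqrt{2e}$. Let $\hat\lambda_R$ be the $R$th largest eigenvalue of $\tilde X\tilde X^\T$. Applying $\hat U^\T$ to
$\tilde X\tilde X^\T w=\|z\|^2w+U\Sigma V^\T z+QEz$ gives
\[
(\hat\lambda_R-\|z\|^2)\,\|\hat U^\T w\|\le\beta_1\|V^\T z\|+\|QEz\|;
\]
this is trivially true if the first factor is negative. By the Courant--Fischer formula,
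\[
\hat\lambda_R\ge\min_{\|a\|=1}\|V\Sigma a+Fa\|^2\ge\beta_R^2-2\beta_1\|V^\T F\|+\|z\|^2-\|W\|.
\]
Since $\|\hat U^\T w\|\le1$, we obtain the analogue of \eqref{eq:four}:
\[
\beta_R^2\|\hat U^\T w\|\le\beta_1\|V^\T z\|+2\beta_1\|V^\T F\|+\|QEz\|+\|W\|.
\]
Here $F$ is standard Gaussian and independent of $z$. For a fixed unit vector $a\in\R^R$, both $\|V^\T z\|$ and $\|V^\T Fa\|$ have the law of $\chi_R$. As in Step 2, the two terms of
\[
Wa=(\|Fa\|^2-\|z\|^2)\,a+(I-aa^\T)F^\T Fa
\]
have lengths distributed as $2\chi_1\chi_m$ and $\chi_{R-1}\chi_m$. Lemma \ref{lem} with $q=n$ gives $[\|V^\T F\|]\le\kappa c_n$ and $[\|W\|]\le3\kappa c_nc_m$. Hence
\[
\beta_R^2\,[\|\hat U^\T w\|]\le\sqrt{2n}\,\bigl((1+2\kappa)\beta_1+(1+3\kappa)\sqrt{m+n}\bigr).
\]
Finally, $\sin\theta=\|\hat U^\T U_\perp\|$, where $U_\perp$ completes $U$ to an orthogonal matrix. Applying Lemma \ref{lem} to $\hat U^\T U_\perp$ costs a factor $\kappa$, and Markov's inequality costs a factor $\sqrt e$. The theorem follows from $\kappa^2(1+2\kappa)<31$ and $\kappa^2(1+3\kappa)<44$.
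\end{proof}

\end{document}
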